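# A short proof of the local asymptotic mixed normality property for nonsynchronously observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ogihara's theorem (*Bernoulli* **21** (2015) 2024–2072) that a two-dimensional diffusion whose components are observed at different times has the local asymptotic mixed normality (LAMN) property. The proof rests on one integration by parts on Wiener space, in an explicit direction whose divergence is asymptotically a function of the data. It uses neither transition densities nor the asymptotic theory of the quasi-likelihood, and it works under a weaker condition on the observation times.

## 1. Introduction

Let $W$ be a two-dimensional standard Wiener process on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$, and let $\Lambda\subset\mathbb R^d$ be bounded and open. For $\sigma\in\Lambda$, let $Y^{(\sigma)}$ solve
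$$
dY_t=\mu(t,Y_t,\sigma)\,dt+b(t,Y_t,\sigma)\,dW_t,\qquad t\in[0,T],\tag{1.1}
$$
where $b$ is $2\times2$ matrix-valued and $Y_0$ does not depend on $\sigma$. The first component is observed at times $S^{n,i}$ and the second at times $T^{n,i}$. The true parameter $\sigma_*$ is to be estimated as these times become dense in $[0,T]$.

Such data are typical of high-frequency finance. Covariation estimators for them are due to Malliavin and Mancino [12] and Hayashi and Yoshida [7], and Ogihara and Yoshida [17] developed quasi-likelihood estimation of $\sigma_*$. Optimality of estimators is studied through the following notion.

**Definition 1.1.** A family $\{P_{\sigma,n}\}$ of probability measures has the *LAMN property* at $\sigma_*$, with scaling $b_n\to\infty$, if there are statistics $\mathcal N_n\in\mathbb R^d$ and symmetric positive definite matrix statistics $\Gamma_n$ with two properties. First,
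$$
\log\frac{dP_{\sigma_*+b_n^{-1/2}u,n}}{dP_{\sigma_*,n}}-\Big(u^\star\Gamma_n^{1/2}\mathcal N_n-\frac12u^\star\Gamma_nu\Big)\to0
$$
in $P_{\sigma_*,n}$-probability for each $u\in\mathbb R^d$, where $\star$ denotes transposition. Second, under $P_{\sigma_*,n}$ the pair $(\mathcal N_n,\Gamma_n)$ converges in law to $(\mathcal N,\Gamma)$, where $\Gamma$ is a.s. positive definite and $\mathcal N$ is standard normal and independent of $\Gamma$.

By Jeganathan [10], this property gives an asymptotic minimax bound for all estimators. Gobet [6] proved it for synchronously observed diffusions, and Ogihara [14] proved it for nonsynchronous observations.

Ogihara writes the likelihood as the integral of a product of transition densities over the unobserved coordinates. He controls the densities by Aronson's bounds and Malliavin calculus, and replaces them in several stages by Gaussian densities under the integral sign. The limit is then taken from the quasi-likelihood theory of [17]. The argument occupies most of a 49-page paper, and we know of no other proof.

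We give a direct proof. Let $X$ be the vector of observations and $\dot X$ its derivative in the parameter. If $h$ satisfies $\langle DX,h\rangle=\dot X$, where $D$ is the Malliavin derivative, then the derivative of $E[f(X)]$ is $E[f(X)\delta(h)]$, where $\delta$ is the divergence. We write down such an $h$ for which $\delta(h)$ is close in $L^2$ to an explicit function of $X$ (Proposition 4.1 and Lemma 4.1). Integration in the parameter then gives the expansion of the likelihood ratio. We never integrate over unobserved coordinates or condition on the data.

Several ingredients come from earlier work. Integration by parts in LAMN problems, and the form of $h$ on a single time step, are due to Gobet [6]. Cutting the data into blocks with fully observed endpoints is the method of Gloter and Jacod [5] and Gloter and Gobet [4]. Blockwise quasi-likelihoods for nonsynchronous data appear in [15, 16], and the power series describing $\Gamma$ are from [17].

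The closest arguments are those of [4] and of Fukasawa and Ogihara [3], who already avoid Aronson's bounds. Both use the fact that, in their models, $\dot X$ is a linear function of $X$ once the coefficients are frozen; see condition (B3) in the arXiv version of [3]. This fails here, because the derivative of an increment of $Y^1$ generally involves the unobserved increment of $Y^2$ over the same interval. We overcome this by adding an infinitesimal rotation of the noise to $h$, in formula (4.1). The freedom in choosing $h$ is well known (Fournié et al. [2]), as is the fact that rotations have zero divergence (see, for example, Cruzeiro and Malliavin [1]). Our contribution is to use them to remove the unobserved coordinates.

Section 2 states the assumptions and the theorem. Section 3 defines the statistics, makes routine reductions and collects the tools. Section 4 contains the main argument. Two elementary computations are left to the Appendix.

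## 2. Main results

For a matrix $M$, we write $\|M\|$ for the operator norm and $|M|$ for the Hilbert–Schmidt norm. Unit matrices are denoted by $\mathcal E$. We put $x^{\otimes2}=xx^\star$ and $\|X\|_q=E[|X|^q]^{1/q}$, and $\to^{s\text{-}\mathcal L}$ denotes $\mathcal F$-stable convergence. The rows of $b$ are $b^1,b^2$, and $\Sigma=bb^\star$.

The observation times $\Pi_n=((S^{n,i})_{i=0}^{\ell_{1,n}},(T^{n,i})_{i=0}^{\ell_{2,n}})$ form two random partitions of $[0,T]$. The sequence $(\Pi_n)_n$ is independent of $(Y_0,W)$ and does not depend on $\sigma$. Let $Y^{(\sigma)}_{\Pi_n}$ be the vector of observed values and $P_{\sigma,n}$ the law of $(\Pi_n,Y^{(\sigma)}_{\Pi_n})$. Put
$$
I^i=[S^{n,i-1},S^{n,i}),\qquad J^i=[T^{n,i-1},T^{n,i}),\qquad G_{ii'}=\frac{|I^i\cap J^{i'}|}{\sqrt{|I^i||J^{i'}|}},
$$
and let $r_n$ be the largest length of these intervals. Let $\mathcal E^1(t)$ and $\mathcal E^2(t)$ be the diagonal projections onto the indices of those $I^i$ and $J^i$, respectively, that meet $[0,t)$. Fix $b_n\ge1$ with $b_n\to\infty$.

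**[A1]** For $i+j\le3$ and $k\le4$, the derivatives $\partial_t^i\partial_x^j\partial_\sigma^k$ of $b$ and $\mu$ exist and are continuous. The derivatives $\partial_xb$ and $\partial_x\mu$ are bounded, and $\Sigma$ is everywhere positive definite.

**[A2]** There are $\delta_1,\delta_2,\delta_3>0$ with
$$(5\delta_1+4\delta_3)\vee(3\delta_1+2\delta_2+2\delta_3)\vee(3\delta_1/2+3\delta_2)<1/2$$
such that $r_n=O_p(b_n^{-1+\delta_1})$,
$$
b_n^2\sup_{|i-i'|\ge b_n^{\delta_2}}P\big[\ell_{1,n}\ge i\vee i',\ |S^{n,i}-S^{n,i'}|\le|i-i'|\,b_n^{-1-\delta_3}\big]\to0,
$$
and the same holds for the second partition.

**[A3]** There are $\sigma((\Pi_n)_n)$-measurable processes $a_0,c_0$, left-continuous and a.s. integrable, such that
$$
b_n^{-1}\operatorname{tr}\mathcal E^1(t)\to^p\int_0^ta_0(s)\,ds,\qquad b_n^{-1}\operatorname{tr}\mathcal E^2(t)\to^p\int_0^tc_0(s)\,ds
$$
for $t\in(0,T]$. Moreover, for some $\eta\in(0,1)$, at least one of
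$$
\begin{aligned}
b_n^{-1}\operatorname{tr}\big(\mathcal E^1(t)(\mathcal E-z^2GG^\star)^{-1}\big)&\to^p\int_0^ta(z,s)\,ds,\\
b_n^{-1}\operatorname{tr}\big(\mathcal E^2(t)(\mathcal E-z^2G^\star G)^{-1}\big)&\to^p\int_0^tc(z,s)\,ds
\end{aligned}
$$
holds for all $t\in(0,T]$ and complex $|z|<\eta$. The integrand is continuous in $z$ and, for each $z$, has the properties required of $a_0$.

Conditions [A2] and [A3] are those of [14]. Our [A1] is slightly weaker than its counterpart there, which also asks that $E[|Y_0|^2]<\infty$ and that convex combinations of two values of $b$ be invertible. We use [A2] only through the following consequence.

**[A2′]** There are positive integers $K_n=o(b_n)$ such that, with $\varepsilon_n=T/K_n$,
$$
P[r_n\le\varepsilon_n]\to1\qquad\text{and}\qquad\varepsilon_n\bar m_n\to^p0 .
$$
Here $\bar m_n$ is the largest number of pieces into which the observation times cut one of the intervals $[j\varepsilon_n,(j+1)\varepsilon_n)$.

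**Lemma 2.1.** *Conditions [A2] and [A3] imply [A2′] with $K_n=\lfloor b_n^{2/3}\rfloor$.*

The proof is in the Appendix.

Under [A2′] and [A3], there are functions $0\le a_p\le a_0$ such that whichever of $a,c$ is given by [A3] has, for almost every $t$, the form
$$
a(z,t)=a_0(t)+\sum_{p\ge1}a_p(t)z^{2p},\qquad c(z,t)=c_0(t)+\sum_{p\ge1}a_p(t)z^{2p}.\tag{2.1}
$$
This fact is from [17], and we reprove it in Lemma 3.2. The series define both functions for $|z|<1$.

Let $\rho=b^1\cdot b^2/(|b^1||b^2|)$ and $\lambda^k=\partial_\sigma\log|b^k|$. With $\rho$, $\partial_\sigma\rho$ and $\lambda^k$ evaluated at $(t,Y^{(\sigma_*)}_t,\sigma_*)$, put
$$
\begin{aligned}
\Gamma=\int_0^T\Big\{&\frac{\partial_za(\rho,t)}{\rho}(\partial_\sigma\rho)^{\otimes2}+2a(\rho,t)(\lambda^1)^{\otimes2}+2c(\rho,t)(\lambda^2)^{\otimes2}\\
&-\frac{a(\rho,t)-a(0,t)}{\rho^2}\,(\partial_\sigma\rho+\rho\lambda^1+\rho\lambda^2)^{\otimes2}\Big\}\,dt .
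\end{aligned}\tag{2.2}
$$
At $\rho=0$ the two quotients take their limiting values $2a_1(t)$ and $a_1(t)$.

**[H]** $\Gamma$ is a.s. positive definite.

**Theorem 2.1.** *Assume [A1], [A3], [H], and either [A2] or [A2′]. Then $\{P_{\sigma,n}\}$ has the LAMN property at $\sigma_*$, with $\Gamma$ given by (2.2). The statistics can be chosen so that*
$$
(\mathcal N_n,\Gamma_n)\circ(\Pi_n,Y^{(\sigma_*)}_{\Pi_n})\to^{s\text{-}\mathcal L}(\mathcal N,\Gamma),
$$
*where $\mathcal N$ is a standard normal vector, defined on an extension of $(\Omega,\mathcal F,P)$ and independent of $\mathcal F$.*

**Remark 2.1.** Under [A2] this is Theorem 2.1 of [14], where $\lambda^k$ is written $-\partial_\sigma B^k$. One convention there needs correcting. Formula (2.3) of [14] treats $\rho=0$ with indicators $1_{\{\rho\ne0\}}$, and so omits
$$\int_0^Ta_1(t)(\partial_\sigma\rho)^{\otimes2}1_{\{\rho=0\}}\,dt.$$
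When this term is nonzero, it must be kept. For example, take $T=1$, $b_n=n$, synchronous equidistant times, $\mu=0$, $\sigma_*=0$ and $\Sigma=e^{2\sigma}\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix}$. The increments are i.i.d. Gaussian with Fisher information $5$. This agrees with (2.2), whereas the indicators give $4$. The analogous formula in [16] is also extended by continuity.

## 3. Preliminary results

By Lemma 2.1 we may assume [A2′]. We usually drop the index $n$. We fix $u\in\mathbb R^d$ and denote the derivative $u\cdot\partial_\sigma$ by a dot.

### 3.1. Blocks and statistics

Let $\tau_j=j\varepsilon$, and call $[\tau_j,\tau_{j+1})$ the $j$th *block*, $0\le j<K$. Let $0=t_0<\dots<t_N=T$ list all observation times and all $\tau_j$, and call $[t_{k-1},t_k)$ the $k$th *step*. Block $j$ consists of $m_j\le\bar m$ steps. For an $\mathbb R^2$-valued path $X$, put
$$
\Delta_kX=X_{t_k}-X_{t_{k-1}},\qquad \Delta_kt=t_k-t_{k-1},\qquad X[j]=\big(\Delta_kX/\sqrt{\Delta_kt}\big)_k\in(\mathbb R^2)^{m_j},
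$$
where $k$ runs over the steps of block $j$. A $2\times2$ matrix acts on $(\mathbb R^2)^{m_j}$ by acting on each factor.

The *cells* of a block are its nonempty intersections with the $I^i$ (first kind) and with the $J^i$ (second kind). A cell is *cut* if it is a proper subset of its observation interval. Each block has at most four cut cells.

Let $Q_j$ be the matrix that maps $X[j]$ to the increments of $X^1$ over the cells of the first kind and of $X^2$ over those of the second kind, each divided by the square root of the cell length. The row of a cell $I$ has entries $\sqrt{\Delta_kt/|I|}$ at the steps in $I$, in the relevant coordinate, and zeros elsewhere. Hence $Q_jQ_j^\star=\mathcal E$. Define
$$
S_j(x,\sigma)=Q_j\Sigma(\tau_j,x,\sigma)Q_j^\star=\begin{pmatrix}|b^1|^2\mathcal E&(b^1\cdot b^2)\,G_j\\ (b^1\cdot b^2)\,G_j^\star&|b^2|^2\mathcal E\end{pmatrix},\tag{3.1}
$$
where $G_j$ is defined like $G$, with cells in place of observation intervals. The spectrum of $S_j$ lies between the two eigenvalues of $\Sigma$. Also $\|G\|,\|G_j\|\le1$, since their entries are inner products between two orthonormal families in $L^2[0,T]$.

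Put
$$
M_j=\tfrac12S_j^{-1}\dot S_jS_j^{-1},\qquad F_j=\operatorname{tr}(M_j\dot S_j).
$$
The score of $N(0,S_j)$ in direction $u$ is $z\mapsto\operatorname{tr}(M_j(z^{\otimes2}-S_j))$, and its variance is $F_j$.

For a path $Y$, let $Z_j=Q_jY[j]$. Let $\hat Y_j$ consist of the last observed value of each component at or before $\tau_j$. Let $O_j$ be the diagonal projection that sets the coordinates of cut cells to zero, and put $\hat M_j=O_jM_j(\hat Y_j,\sigma_*)O_j$. As $u$ varies, the formulas
$$
\begin{aligned}
u^\star\mathcal S_n&=b_n^{-1/2}\sum_j\operatorname{tr}\big(\hat M_j(Z_j^{\otimes2}-S_j(\hat Y_j,\sigma_*))\big),\\
u^\star\mathcal I_nu&=b_n^{-1}\sum_jF_j(\hat Y_j,\sigma_*)
\end{aligned}\tag{3.2}
$$
define a vector $\mathcal S_n$ and a symmetric nonnegative definite matrix $\mathcal I_n$. Both depend only on $(\Pi,Y_\Pi)$ and are $C^1$ functions of $Y_\Pi$.

### 3.2. Some reductions

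For $v\in[0,1]$ and $R>0$, let
$$
\sigma_v=\sigma_*+vb_n^{-1/2}u,\qquad \psi_v=v\,u^\star\mathcal S_n-\frac{v^2}2u^\star\mathcal I_nu,\qquad \mathcal O_R=\{|u^\star\mathcal S_n|+u^\star\mathcal I_nu<R\}.
$$
We shall prove the following two statements. In the second, $|\cdot|$ denotes the total variation measure.

**[L1]** Evaluated at $(\Pi,Y_\Pi^{(\sigma_*)})$, $\mathcal I_n\to^p\Gamma$ and $\mathcal S_n\to^{s\text{-}\mathcal L}\Gamma^{1/2}\mathcal N$.

**[L2]** For all $u$ and $R$, $\ \big|e^{-\psi_1}P_{\sigma_1,n}-P_{\sigma_*,n}\big|(\mathcal O_R)\to0$.

It is enough to do so in a simplified setting.

**[S]** The probability space is the Wiener space of $W$, and $Y_0$ and $(\Pi_n)_n$ are deterministic. Conditions [A1] and [A2′] hold, and the convergences in [A3] hold for $t/T\in\mathbb Q$ and $z\in\mathbb Q+i\mathbb Q$. The functions $b$, $b^{-1}$, $\mu$ and all derivatives in [A1] are bounded on $[0,T]\times\mathbb R^2\times\Lambda_0$, where $\Lambda_0\subset\Lambda$ is a closed ball centred at $\sigma_*$.

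**Lemma 3.1.** *If [S] implies [L1] and [L2], then Theorem 2.1 holds.*

*Proof.* First keep $Y_0$ and $(\Pi_n)_n$ deterministic, and drop the boundedness assumption. Replace $x$ by $\chi(x)$ in $b$ and $\mu$, where $\chi$ is smooth, compactly supported and equal to the identity on $[-\kappa,\kappa]^2$. The new model satisfies [S]. For each $\sigma\in\Lambda_0$, the two models have the same path and statistics (and, at $\sigma_*$, the same $\Gamma$) outside an event of probability at most
$$
\pi_\kappa=\sup_{\sigma\in\Lambda_0}P\Big[\sup_t|Y^{(\sigma)}_t|\ge\kappa\Big].
$$
In particular, the quantities in [L2] for the two models differ by at most $2(e^R+1)\pi_\kappa$. The coefficients have linear growth, so $\pi_\kappa\to0$ as $\kappa\to\infty$. Thus [L1] and [L2] hold for the original coefficients.

Now let $Y_0$ and $(\Pi_n)_n$ be random. Every subsequence has a further subsequence along which the countably many convergences required in [S] hold a.s. Along it, [L1] and [L2] hold conditionally on $(Y_0,(\Pi_n)_n)$, which is independent of $W$ and has a law free of $\sigma$. The quantity in [L2] is at most the expectation of its conditional version, which is bounded by $e^R+1$. In [L1], a bounded $\mathcal F$-measurable test variable may be replaced by its conditional expectation given $(Y_0,(\Pi_n)_n,W)$. Dominated convergence therefore gives [L1] and [L2] in general.

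Finally, [L2] implies
$$
\int_{\mathcal O_R}\Big|e^{-\psi_1}\frac{dP_{\sigma_1,n}}{dP_{\sigma_*,n}}-1\Big|\,dP_{\sigma_*,n}\to0,
$$
where the derivative is that of the absolutely continuous part. By [L1], $\limsup_nP_{\sigma_*,n}(\mathcal O_R^c)\to0$ as $R\to\infty$. So the log-likelihood ratio is $\psi_1+o_p(1)$. By [L1] and [H], the theorem holds with $\Gamma_n=\mathcal I_n+b_n^{-1}\mathcal E$ and $\mathcal N_n=\Gamma_n^{-1/2}\mathcal S_n$. ∎

From now on we assume [S] and take $n$ large. Constants $C$ do not depend on $n$, on blocks, steps or times, or on $\sigma\in\Lambda_0$. We have
$$
r_n\le\varepsilon,\qquad N\le\ell_{1,n}+\ell_{2,n}+K\le Cb_n,\qquad N\varepsilon\le T\bar m,\qquad \bar m\le K\le b_n.\tag{3.3}
$$
The matrices $S_j$, $S_j^{-1}$ and $M_j$ have size at most $2m_j$. By (3.1), they and their first two derivatives in $(x,\sigma)$ have operator norm at most $C$.

### 3.3. Convergence of the Gaussian scores

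For $\sigma\in\Lambda_0$, write $Y=Y^{(\sigma)}$, $\beta_t=b(t,Y_t,\sigma)$ and $\dot\beta_t=\dot b(t,Y_t,\sigma)$. The vector $\xi_j=W[j]$ is standard normal and independent of $\mathcal F_{\tau_j}$. Freezing the coefficients at $\tau_j$ gives
$$
Z_j^0=Q_j\beta_{\tau_j}\xi_j,\qquad q_j=\operatorname{tr}\Big(M_j(Y_{\tau_j},\sigma)\big((Z^0_j)^{\otimes2}-S_j(Y_{\tau_j},\sigma)\big)\Big).
$$

We use the following case of Jacod's central limit theorem ([8], Theorem 3.2; [9], Theorem 2.2.15). On Wiener space, let $X^n_j$ be $\mathcal F_{\tau_{j+1}}$-measurable and, given $\mathcal F_{\tau_j}$, centred and uncorrelated with $W_{\tau_{j+1}}-W_{\tau_j}$. Suppose that
$$
\sum_jE[(X_j^n)^4]\to0,\qquad \sum_{\tau_j<t}E[(X^n_j)^2\mid\mathcal F_{\tau_j}]\to^p\int_0^tg_s\,ds\quad(t\le T).
$$
Then $\sum_jX^n_j$ converges stably to $(\int_0^Tg_s\,ds)^{1/2}$ times an independent standard normal variable.

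**Lemma 3.2.** *The expansions (2.1) hold. For $\sigma=\sigma_*$, we have $\mathcal I_n\to\Gamma$ a.s. and $b_n^{-1/2}\sum_jq_j\to^{s\text{-}\mathcal L}u^\star\Gamma^{1/2}\mathcal N$.*

*Proof.* For $p\ge0$, let $\nu_{n,p}$ be the measure with mass $b_n^{-1}\operatorname{tr}((G_jG_j^\star)^p)$ at each $\tau_j$. Define $\nu'_{n,p}$ in the same way with $G_j^\star G_j$. Then $\nu'_{n,p}=\nu_{n,p}\le\nu_{n,0}$ for $p\ge1$. We claim that
$$
\big|b_n\nu_{n,p}([0,t))-\operatorname{tr}\big(\mathcal E^1(t)(GG^\star)^p\big)\big|\le C(p+1)K,\tag{3.4}
$$
and likewise for $\nu'_{n,p}$, $\mathcal E^2(t)$ and $G^\star G$.

For $p=0$ this follows by counting cells. For $p\ge1$, setting one row or column of a contraction $G$ to zero leaves a contraction, and changes $(GG^\star)^p$ by a matrix of rank at most $2p$ and norm at most $1$. Any sum of distinct diagonal entries therefore changes by at most $2p$. At most $6K$ such operations remove all cut intervals and cells from $G$ and $\bigoplus_jG_j$. The two matrices then agree up to zero rows and columns. The block containing $t$ accounts for a further error of at most $\bar m\le K$. This proves (3.4).

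Since $K=o(b_n)$, we obtain $\nu_{n,0}\to a_0\,dt$ and $\nu'_{n,0}\to c_0\,dt$ weakly. Suppose that the first alternative in [A3] holds; the other is symmetric. Then (3.4) gives
$$
\sum_{p\ge0}z^{2p}\nu_{n,p}([0,t))\to\int_0^ta(z,s)\,ds
$$
for the $t$ and $z$ in [S]. The coefficients on the left are uniformly bounded. By compactness and uniqueness of power series, each of them converges. Thus $\nu_{n,p}$ converges weakly to a measure dominated by $a_0\,dt$. Writing this measure as $a_p\,dt$ gives (2.1).

Put $\lambda_k=u\cdot\lambda^k$. The Gaussian computation in the Appendix gives
$$
F_j=2\lambda_1^2\,n_j+2\lambda_2^2\,n'_j+\sum_{p\ge1}\gamma_p\operatorname{tr}((G_jG_j^\star)^p),\tag{3.5}
$$
where $n_j\times n'_j$ is the size of $G_j$ and
$$
\gamma_p=\rho^{2p-2}\big\{2p\dot\rho^2+2\rho^2(\lambda_1^2+\lambda_2^2)-(\dot\rho+\rho\lambda_1+\rho\lambda_2)^2\big\}.
$$
Under [S], $|\rho|\le\bar\rho$ for a constant $\bar\rho\in(0,1)$, so $|\gamma_p|\le Cp\bar\rho^{2p-2}$. Weak convergence of the measures and continuity of $Y$ now give, pathwise,
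$$
b_n^{-1}\sum_{\tau_j<t}F_j(Y_{\tau_j},\sigma_*)\to\int_0^t\Big(2\lambda_1^2a_0+2\lambda_2^2c_0+\sum_{p\ge1}\gamma_pa_p\Big)ds .
$$
For $t=T$ the limit is $u^\star\Gamma u$, by (2.1) and (2.2). Since $\max_j|\hat Y_j-Y_{\tau_j}|\to0$, we also have $\mathcal I_n\to\Gamma$.

Given $\mathcal F_{\tau_j}$, the variable $q_j$ is a centred Gaussian quadratic form with variance $F_j(Y_{\tau_j},\sigma_*)\le Cm_j$. It is even in $\xi_j$, hence uncorrelated with the increment of $W$. Finally,
$$b_n^{-2}\sum_jE[q_j^4]\le Cb_n^{-2}\sum_jm_j^2\le C\bar m/b_n\to0.$$
Jacod's theorem applies. ∎

### 3.4. Tools from Malliavin calculus

Let $\mathfrak H=L^2([0,T];\mathbb R^2)$, and let $\|\cdot\|_{1,q}$ be the norm of the Sobolev space $\mathbb D^{1,q}$. For $X\in\mathbb D^{1,2}$, $h\in\mathbb D^{1,2}(\mathfrak H)$ and $e\in\mathfrak H$, we have ([13], Section 1.3)
$$
\begin{gathered}
E[\langle DX,h\rangle]=E[X\delta(h)],\qquad \delta(Xe)=X\int_0^T e\cdot dW-\langle DX,e\rangle,\\
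\|\delta(h)\|_2^2\le\int_0^T\|h_s\|_{1,2}^2\,ds.
\end{gathered}\tag{3.6}
$$
We write $X=\mathbf O(\alpha)$ if $\|X\|_{1,q}\le C_q\alpha$ for every $q\ge2$. Hölder's inequality gives $\mathbf O(\alpha)\mathbf O(\alpha')=\mathbf O(\alpha\alpha')$.

Let $V_t=\partial Y_t/\partial Y_0$. It is standard ([13], Sections 2.2 and 2.3) that $Y_t$, $V_t$ and $V_t^{-1}$ are $\mathbf O(1)$, and that
$$
D_sY_t=V_tV_s^{-1}\beta_s1_{\{s\le t\}}.\tag{3.7}
$$
The map $\sigma\mapsto Y_t^{(\sigma)}$ is $C^1$ in $L^2$, and $\dot Y$ solves the equation obtained by differentiating (1.1) ([11], Section 2.8). With $b^{(l)}$ denoting the columns of $b$, variation of constants gives
$$
V_t^{-1}\dot Y_t=\int_0^tV_s^{-1}\dot\beta_s\,dW_s+\int_0^tV_s^{-1}\Big(\dot\mu-\sum_l\partial_xb^{(l)}\,\dot b^{(l)}\Big)(s,Y_s,\sigma)\,ds.\tag{3.8}
$$

**Lemma 3.3.**

1. *If $\phi$ is adapted and $\mathbf O(\alpha)$ on $[s,t]$, then $\int_s^t\phi\,dW=\mathbf O(\alpha\sqrt{t-s})$.*
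2. *Each $X\in\{V,V^{-1},\beta,\beta^{-1},\dot\beta\}$ satisfies $X_t=\mathbf O(1)$ and $X_t-X_s=\mathbf O(\sqrt{|t-s|})$.*
3. *If $w:\mathbb R^2\to\mathbb R^{2m_j}$ is $C^1$ with $|w|+|\partial_xw|\le\alpha$, then $w(Y_{\tau_j})\cdot\xi_j=\mathbf O(\alpha)$.*

*Proof.* For 1, use $D_r\int_s^t\phi\,dW=\phi_r1_{[s,t]}(r)+\int_s^tD_r\phi\,dW$ and the Burkholder–Davis–Gundy inequality in Hilbert space. Assertion 2 follows, since by Itô's formula each $X$ is an Itô process with $\mathbf O(1)$ coefficients.

For 3, write $\xi_j=(\int e_i\cdot dW)_i$, where the $e_i\in\mathfrak H$ are orthonormal and supported in block $j$. Then
$$
D(w\cdot\xi_j)=\sum_iw_ie_i+\sum_{l=1}^2(\partial_{x_l}w\cdot\xi_j)\,DY^l_{\tau_j}.
$$
The first sum has norm at most $\alpha$. Given $\mathcal F_{\tau_j}$, the variables $w\cdot\xi_j$ and $\partial_{x_l}w\cdot\xi_j$ are centred Gaussian with variance at most $\alpha^2$. ∎

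## 4. The proof of the LAMN property

The following proposition is the central step.

**Proposition 4.1.** *For each $\sigma\in\Lambda_0$, there is $h\in\mathbb D^{1,2}(\mathfrak H)$ such that*
$$
\langle DY_\Pi,h\rangle=\dot Y_\Pi\qquad\text{and}\qquad\Big\|\delta(h)-\sum_jq_j\Big\|_2\le C\sqrt{N\varepsilon}.
$$

*Proof.* **Step 1.** We first solve the problem with frozen coefficients. On block $j$, abbreviate $\beta=\beta_{\tau_j}$, $\dot\beta=\dot\beta_{\tau_j}$, $Q=Q_j$, $\xi=\xi_j$ and $Z^0=Z_j^0$. Let $S$ and $M$ be $S_j$ and $M_j$ at $(Y_{\tau_j},\sigma)$. Define
$$
\mathsf P=\beta^\star Q^\star S^{-1}Q\beta,\qquad L=\beta^{-1}\dot\beta,\qquad A=\mathsf PL^\star\mathsf P+(\mathsf PL-L^\star\mathsf P).\tag{4.1}
$$
The matrix $\mathsf P$ is an orthogonal projection with $Q\beta\mathsf P=Q\beta$. Hence
$$
Q\beta A=Q\beta L=Q\dot\beta.\tag{4.2}
$$
The term in parentheses in (4.1) is antisymmetric. Since $\dot S=Q(\dot\beta\beta^\star+\beta\dot\beta^\star)Q^\star$, we get
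$$
\xi^\star A\xi=\xi^\star\mathsf PL\mathsf P\xi=(Z^0)^\star S^{-1}Q\dot\beta\beta^\star Q^\star S^{-1}Z^0=(Z^0)^\star MZ^0.
$$
Subtracting the conditional means given $\mathcal F_{\tau_j}$ yields $\xi^\star A\xi-\operatorname{tr}A=q_j$.

For $s$ in step $k$ of the block, put $h^0_s=(A\xi)_k/\sqrt{\Delta_kt}$. The matrix $A=A_j$ is a function of $Y_{\tau_j}$, so its Malliavin derivative vanishes on the block. The second formula in (3.6) therefore gives
$$
\delta(h^0)=\sum_j(\xi_j^\star A_j\xi_j-\operatorname{tr}A_j)=\sum_jq_j.\tag{4.3}
$$

Define a path $\zeta$ on the grid $(t_k)$ by $\zeta_0=0$ and $\zeta[j]=(\beta A-\dot\beta)\xi$. Equivalently,
$$
\Delta_k\zeta=\beta h_s^0\,\Delta_kt-\dot\beta\,\Delta_kW\qquad(s\in[t_{k-1},t_k)).\tag{4.4}
$$
By (4.2), $Q\zeta[j]=0$. So each component of $\zeta$ has zero increment over every cell of its kind, and consequently
$$
\zeta_\Pi=0\qquad\text{and}\qquad\zeta_{\tau_j}=0\ \text{ for all }j.\tag{4.5}
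$$

**Step 2.** Define
$$
h_s=\beta_s^{-1}V_s\,\frac{\Delta_k\big(V^{-1}(\dot Y+\zeta)\big)}{\Delta_kt},\qquad s\in[t_{k-1},t_k).
$$
By (3.7), we obtain a telescoping sum:
$$
\langle DY_{t_k},h\rangle=V_{t_k}\sum_{k'\le k}\Delta_{k'}\big(V^{-1}(\dot Y+\zeta)\big)=\dot Y_{t_k}+\zeta_{t_k}.
$$
Together with (4.5), this proves $\langle DY_\Pi,h\rangle=\dot Y_\Pi$.

**Step 3.** It remains to compare $h$ with $h^0$. Let $s$ lie in step $k$ of block $j$. As functions of $Y_{\tau_j}$, the matrices $A$ and $\beta A-\dot\beta$ and their first derivatives have operator norm at most $C$. Since $\zeta_{\tau_j}=0$, each coordinate of $\zeta_{t_k}$ is the inner product of $(\beta A-\dot\beta)\xi$ with a deterministic vector of length $\sqrt{t_k-\tau_j}$. Lemma 3.3(3) thus gives
$$
h^0_s=\mathbf O\big(1/\sqrt{\Delta_kt}\big),\qquad \zeta_{t_{k-1}},\ \zeta_{t_k}=\mathbf O(\sqrt\varepsilon).
$$
By (3.8) and Lemma 3.3(1), (2),
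$$
\begin{aligned}
V_s\Delta_k(V^{-1}\dot Y)&=V_sV_{\tau_j}^{-1}\dot\beta\,\Delta_kW+\mathbf O(\sqrt{\varepsilon\Delta_kt})\\
&=\dot\beta\,\Delta_kW+\mathbf O(\sqrt{\varepsilon\Delta_kt}),\\[2pt]
V_s\Delta_k(V^{-1}\zeta)&=\Delta_k\zeta+(V_sV_{t_k}^{-1}-\mathcal E)\zeta_{t_k}-(V_sV_{t_{k-1}}^{-1}-\mathcal E)\zeta_{t_{k-1}}\\
&=\Delta_k\zeta+\mathbf O(\sqrt{\varepsilon\Delta_kt}).
\end{aligned}
$$
Adding these and using (4.4), we find
$$
h_s=\beta_s^{-1}\beta h^0_s+\mathbf O\big(\sqrt{\varepsilon/\Delta_kt}\big)=h_s^0+\mathbf O\big(\sqrt{\varepsilon/\Delta_kt}\big).
$$
Each step therefore contributes at most $C\varepsilon$ to $\int_0^T\|h_s-h^0_s\|_{1,2}^2\,ds$, however short it is. By (3.6), $\|\delta(h-h^0)\|_2^2\le CN\varepsilon$, and (4.3) completes the proof. ∎

Next we show that $\sum_jq_j$ is close to a function of the data. Put $\omega_n=\sqrt{K/b_n}+\sqrt{\varepsilon\bar m}$, which tends to zero by [A2′].

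**Lemma 4.1.** *For $v\in[0,1]$ and $\sigma=\sigma_v$,*
$$
\Big\|(u^\star\mathcal S_n-v\,u^\star\mathcal I_nu)(Y_\Pi)-b_n^{-1/2}\sum_jq_j\Big\|_2\le C\omega_n.
$$

*Proof.* Keep the abbreviations of Step 1. We have
$$\operatorname{tr}\big(\hat M_j(Z_j^{\otimes2}-S_j(\hat Y_j,\sigma_*))\big)-q_j=\Phi_j^1+\Phi_j^2+\Phi_j^3+\Phi_j^4,$$
where
$$
\begin{aligned}
\Phi^1_j&=\operatorname{tr}\big(\hat M_j(S_j(\hat Y_j,\sigma)-S_j(\hat Y_j,\sigma_*))\big),&
\Phi^2_j&=\operatorname{tr}\big((\hat M_j-M)((Z^0)^{\otimes2}-S)\big),\\
\Phi^3_j&=\operatorname{tr}\big(\hat M_j(S-S_j(\hat Y_j,\sigma))\big),&
\Phi^4_j&=Z_j^\star\hat M_jZ_j-(Z^0)^\star\hat M_jZ^0 .
\end{aligned}
$$

The matrix $\hat M_j-M_j(\hat Y_j,\sigma_*)$ has rank at most $8$ and norm at most $C$. Taylor's formula in $\sigma$ therefore gives
$$
\big|\Phi^1_j-vb_n^{-1/2}F_j(\hat Y_j,\sigma_*)\big|\le C(b_n^{-1/2}+m_j/b_n).
$$
So $b_n^{-1/2}\sum_j\Phi_j^1$ differs from $v\,u^\star\mathcal I_nu$ by at most $C\omega_n$.

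The $\Phi^2_j$ are martingale differences. Since $r_n\le\varepsilon$, we have $\|\hat Y_j-Y_{\tau_j}\|_2\le C\sqrt\varepsilon$. The same rank bound gives
$$
E[(\Phi_j^2)^2]\le CE[|\hat M_j-M|^2]\le C(1+m_j\varepsilon+m_j/b_n)\le C.
$$
Hence $\|\sum_j\Phi_j^2\|_2\le C\sqrt K$.

For $i=3,4$ we claim that, with $\tau_{-1}=0$,
$$
\|\Phi^i_j\|_2\le Cm_j\sqrt\varepsilon,\qquad\big\|E[\Phi^i_j\mid\mathcal F_{\tau_{j-1}}]\big\|_2\le Cm_j\varepsilon.\tag{4.6}
$$
This suffices. Indeed, $\Phi_j^i$ is $\mathcal F_{\tau_{j+1}}$-measurable, so the variables $\Phi_j^i-E[\Phi_j^i\mid\mathcal F_{\tau_{j-1}}]$ are orthogonal when their indices differ by at least two. By (3.3),
$$
\Big\|\sum_j\Phi^i_j\Big\|_2\le CN\varepsilon+C\Big(\varepsilon\sum_jm_j^2\Big)^{1/2}\le C\sqrt{b_n\varepsilon\bar m}.
$$

For $i=3$, write $\Phi^3_j=\phi(\hat Y_j,Y_{\tau_j})$. The function $\phi$ vanishes on the diagonal, and its first two derivatives are bounded by $Cm_j$. Since $r_n\le\varepsilon$, each coordinate of
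$$w=(\hat Y_j-Y_{\tau_{j-1}},\ Y_{\tau_j}-Y_{\tau_{j-1}})$$
is an increment of a component of $Y$ over a deterministic interval that starts at $\tau_{j-1}$ and has length at most $\varepsilon$. Thus $\|w\|_4\le C\sqrt\varepsilon$ and $|E[w\mid\mathcal F_{\tau_{j-1}}]|\le C\varepsilon$. Taylor's formula at $(Y_{\tau_{j-1}},Y_{\tau_{j-1}})$ gives (4.6).

For $i=4$, split $Y[j]=U+U'$ into the contributions of the stochastic integral and of the drift. The matrix $B=Q^\star\hat M_jQ$ is $\mathcal F_{\tau_j}$-measurable with $\|B\|\le C$, and
$$
\Phi_j^4=\big\{U^\star BU-(\beta\xi)^\star B\beta\xi\big\}+2U^\star BU'+U'^\star BU'.
$$
The first bound in (4.6) follows from
$$\|\beta\xi\|_4\le C\sqrt{m_j},\qquad\|U-\beta\xi\|_4\le C\sqrt{m_j\varepsilon},\qquad|U'|\le C\sqrt\varepsilon.$$

For the second bound, condition on $\mathcal F_{\tau_j}$. Then $U$ is centred, and its covariance matrix is block diagonal with $2\times2$ blocks
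$$
\frac1{\Delta_kt}\int_{t_{k-1}}^{t_k}E[\Sigma(s,Y_s,\sigma)\mid\mathcal F_{\tau_j}]\,ds .
$$
By Itô's formula, these differ from $\beta\beta^\star$ by at most $C\varepsilon$. So the term in braces has conditional mean bounded by $Cm_j\varepsilon$. Next, $U'$ is within $C\varepsilon$, in conditional $L^2$, of the $\mathcal F_{\tau_j}$-measurable vector $(\mu(\tau_j,Y_{\tau_j},\sigma)\sqrt{\Delta_kt})_k$. So the cross term has conditional mean bounded by $C\sqrt{m_j}\,\varepsilon$. The last term is bounded by $C\varepsilon$. This proves (4.6). ∎

*Proof of Theorem 2.1.* By Lemma 3.1, it suffices to prove [L1] and [L2] under [S]. Statement [L1] follows from Lemma 3.2, Lemma 4.1 with $v=0$, and the Cramér–Wold device.

For [L2], note that $\mathcal O_R$ is an open subset of the Euclidean space of observed values. Let $f$ be a $C^1$ function with compact support in $\mathcal O_R$ and $|f|\le1$. Put $f_v=fe^{-\psi_v}$ and $X_v=Y_\Pi^{(\sigma_v)}$, and let $h^{(v)}$ be given by Proposition 4.1 at $\sigma_v$. Then $\partial_vX_v=b_n^{-1/2}\langle DX_v,h^{(v)}\rangle$. The chain rule and the duality in (3.6) give
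$$
\frac d{dv}E[f_v(X_v)]=E\Big[f_v(X_v)\Big\{b_n^{-1/2}\delta(h^{(v)})-(u^\star\mathcal S_n-v\,u^\star\mathcal I_nu)(X_v)\Big\}\Big].
$$
We have $|f_v|\le e^R$. By Proposition 4.1 and Lemma 4.1, the expression in braces has $L^2$ norm at most $C\omega_n$. Integrating over $v\in[0,1]$, we obtain
$$
\Big|\int fe^{-\psi_1}\,dP_{\sigma_1,n}-\int f\,dP_{\sigma_*,n}\Big|\le Ce^R\omega_n .
$$
The supremum of the left side over $f$ is the total variation in [L2], because $\mathcal O_R$ is open. Since $\omega_n\to0$, the proof is complete. ∎

## Appendix

*Proof of (3.5).* Let
$$
\tilde G=\begin{pmatrix}0&G_j\\G_j^\star&0\end{pmatrix},\qquad\mathsf R=\mathcal E+\rho\tilde G,\qquad\mathsf B=\operatorname{diag}(|b^1|\mathcal E,|b^2|\mathcal E),\qquad\Theta=\operatorname{diag}(\lambda_1\mathcal E,\lambda_2\mathcal E).
$$
Then $S_j=\mathsf B\mathsf R\mathsf B$, so $S_j^{-1}\dot S_j$ is similar to $\mathsf R^{-1}\Theta\mathsf R+\Theta+\dot\rho\,\mathsf R^{-1}\tilde G$. Using $\Theta\mathsf R\Theta=\Theta^2+\rho\lambda_1\lambda_2\tilde G$, we get
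$$
\begin{aligned}
F_j=\tfrac12\operatorname{tr}\big((S_j^{-1}\dot S_j)^2\big)
={}&\operatorname{tr}\Theta^2+\operatorname{tr}(\mathsf R^{-1}\Theta^2)+\rho\lambda_1\lambda_2\operatorname{tr}(\mathsf R^{-1}\tilde G)\\
&+2\dot\rho\operatorname{tr}(\Theta\mathsf R^{-1}\tilde G)+\tfrac12\dot\rho^2\operatorname{tr}(\mathsf R^{-2}\tilde G^2).
\end{aligned}
$$
Expand $\mathsf R^{-1}$ and $\mathsf R^{-2}$ in powers of $\rho\tilde G$. Odd powers of $\tilde G$ have zero diagonal blocks. For $p\ge1$, both diagonal blocks of $\tilde G^{2p}$ have trace $\operatorname{tr}((G_jG_j^\star)^p)$. The terms free of $\tilde G$ sum to $2\lambda_1^2n_j+2\lambda_2^2n_j'$, and the coefficient of $\operatorname{tr}((G_jG_j^\star)^p)$ is
$$
\rho^{2p}(\lambda_1-\lambda_2)^2-2\rho^{2p-1}\dot\rho(\lambda_1+\lambda_2)+(2p-1)\rho^{2p-2}\dot\rho^2=\gamma_p.\qquad∎
$$

*Proof of Lemma 2.1.* The constraint in [A2] forces $\delta_1,\delta_2,\delta_3<1/3$. Since $\varepsilon_n$ is of order $b_n^{-2/3}$, we have $r_n/\varepsilon_n\to^p0$.

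By [A3], $(\ell_{1,n}+\ell_{2,n})/b_n$ is tight. On the event that it is at most $\kappa$, apply [A2] and a union bound over at most $(\kappa b_n)^2$ pairs of indices. Letting $n\to\infty$ and then $\kappa\to\infty$, we find that with probability tending to one,
$$
|S^{n,i}-S^{n,i'}|>|i-i'|\,b_n^{-1-\delta_3}\qquad\text{whenever }1\le i,i'\le\ell_{1,n}\text{ and }|i-i'|\ge b_n^{\delta_2},
$$
and likewise for the second partition. Each partition then has at most $1+b_n^{\delta_2}+\varepsilon_nb_n^{1+\delta_3}$ points in the interior of any block. Therefore, with probability tending to one,
$$
\varepsilon_n\bar m_n\le C\big(b_n^{\delta_2-2/3}+b_n^{\delta_3-1/3}\big),
$$
and the right side tends to zero. ∎
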